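\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\LI}{\mathcal L^{\mathrm I}}
\newcommand{\LII}{\mathcal L^{\mathrm{II}}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf One-round Clustered Distributed Learning at the Sharp Recovery Threshold and without Aggregation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data held by many clients can often be analyzed only through summaries, and the clients may fall into unknown clusters with different regression models. Chen, Zhang, Ma and Fang showed that a penalized quadratic surrogate has a local minimizer that recovers the clusters and the important variables. Its error contains an aggregation term that does not decrease as clients are added. In this article, we consider generalized linear models with $K$ clients, about $n$ observations per client, $p$ covariates of which $q$ are important, and unknown client-specific covariate distributions. Each client sends, once, block gradients of its real responses and of simulated ones. These summaries have an exact conditional likelihood, which the server fits through a short sequence of convex programs. Given local estimators of Lasso accuracy, the aggregation term disappears whenever $q\log(pK)=o(n)$, and the estimator attains the rate of the raw-data oracle. For boundedly many balanced clusters and $K\ge q^2\log p$, the clusters are recovered exactly once their squared separation in each client's Fisher information exceeds $(8+\epsilon)\log K$. The constant $8$ cannot be improved, even with all raw data and the true coefficients in hand.
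\end{abstract}

\section{Introduction}

Hospitals, bank branches and web interfaces are typical examples of data sources (``clients'') that cannot pool their records. Such clients need not share one regression model. A useful compromise between a common model and entirely separate models is that they form a few unknown clusters. The analyst then has to find the clusters, select variables and estimate coefficients, preferably from a single round of summary statistics.

One-round methods for sparse regression usually rest on a quadratic approximation of each local loss \citep{lee,battey,cai}. Outside the linear model this leaves a bias that averaging does not remove, so the number of clients has to be restricted. Third-order surrogates reduce the bias \citep{mont,zhangj}, but they are still approximations.

Clustered learning has been studied with many rounds of communication \citep{ghosh}, with one round \citep{armacki}, and as a multi-task problem \citep{duan}. For sparse linear models, \citet{yang} gave a robust multi-round algorithm. With $M$ clusters at mutual distance at least $d_2$, it requires $nd_2^2\gg M^2q\log(pK)$. \citet{chenm} obtained exact recovery for low-dimensional semiparametric targets, and left open the dependence on the separation and the high-dimensional case. Sharp constants are known for Gaussian mixtures \citep{lu,ndaoud}, for which the computational cost of sparsity has also been examined \citep{loffler,even}. Those results do not cover regression with a different unknown design at each client.

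The closest work is the integrative clustered regression (ICR) of \citet{chen}. Consider a fixed number of balanced clusters and total sample size $N\asymp nK$. Assuming $q^4\log p\ll n$, $K\ll p$, a signal strength condition, and
\[
nd_2^2\gg q+Kq^3(\log p)^2/n,
\]
their Theorems 1 and 2 show that some local minimizer of the ICR objective has the correct clusters and support, with error
\[
O_p\big(\sqrt{q/N}+q^{3/2}\log p/n\big).
\]
The second term is the aggregation error. It is negligible only if $K\ll n/(q\log p)^2$. The theorems also do not say which local minimizer is the right one.

In this article, we improve this result for generalized linear models in four ways. First, the aggregation error is removed. Second, the conditions $q^4\log p\ll n$ and $K\ll p$ are replaced by $q\log(pK)\ll n$. Each client sends slightly more than $q\log(pK)$ vectors of length $p$ in place of a $p\times p$ matrix. Third, the guarantees hold for the output of a specified procedure, made of $O(\log n)$ convex programs, which also determines $M$. Fourth, the separation requirement is brought down to the information-theoretic threshold, including its constant, when $M$ is bounded, the clusters are balanced and $K\ge q^2\log p$. There is a price. We assume a correctly specified model and well-conditioned sub-Gaussian covariates, whereas ICR allows a general smooth loss and assumes bounded covariates.

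Several ingredients are borrowed. Identifying the real observation among simulated ones is the principle behind sampled alternatives \citep{mcfadden} and ranking noise-contrastive estimation \citep{ma}. Logistic regression on sums of covariates is due to \citet{weinberg} and was used for confidential data by \citet{saha}. Removing a pilot fit by randomization appears in local case-control sampling \citep{fithian}. Our observation is that, once the pilot fit is removed, nearly $n/(q\log(pK))$ records can be summed with no bias and asymptotically no loss of information. The server combines the sparse PCA relaxation of \citet{dasp}, restarts on shrinking constraint sets \citep{agarwal}, the familiar scheme of initializing and then refining labels, and multi-stage convex relaxation \citep{zhangt}.

Section 2 describes the summaries and the algorithm. Section 3 states the estimation, selection and clustering results, together with the lower bound. Section 4 discusses what remains open. All proofs are in the Appendix.

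\section{Methods}

\subsection{Contrastive Summaries under Privacy Constraints}

Client $k\in[K]=\{1,\dots,K\}$ holds $n_k$ observations $(x_i^{(k)},y_i^{(k)})\in\mathbb R^p\times\mathbb R$. Put $n=\min_kn_k$. Given $x$, the response has density
\begin{equation}\label{model}
\exp\{y\eta-b(\eta)\},\qquad \eta=x^\top\theta^{*(k)},
\end{equation}
with respect to a known measure. The law of $x$ is unknown and may differ between any two clients. There is an unknown partition $\G^{(1)},\dots,\G^{(M)}$ of $[K]$ such that $\theta^{*(k)}=\psi^{*(m)}$ for $k\in\G^{(m)}$. We collect these vectors as the columns of $\theta^*\in\mathbb R^{p\times K}$ and $\psi^*\in\mathbb R^{p\times M}$. The set $\A$ of nonzero rows has size $q\ge1$.

The summaries depend on a fraction $\gamma$, a block size $g\ge1$ and a number $R$ of replicates. Client $k$ uses its first $\lceil\gamma n_k\rceil$ observations to compute a pilot estimator $\widetilde\theta^{(k)}$, such as the Lasso. It cuts the others into blocks of size $g$ and drops any remainder. For a block with design $X\in\mathbb R^{g\times p}$ and response vector $Y_0$, it draws independent response vectors $Y_1,\dots,Y_R$ from model \eqref{model} with the same design and parameter $\widetilde\theta^{(k)}$. It sends the pilot and, for every block, the sums
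\[
S_r=X^\top\{Y_r-b'(X\widetilde\theta^{(k)})\},\qquad r=0,\dots,R.
\]
The server gives the block the convex loss
\begin{equation}\label{loss}
\ell(\vartheta)=\log\sum_{r=0}^R\exp\{(S_r-S_0)^\top(\vartheta-\widetilde\theta^{(k)})\},\qquad\vartheta\in\mathbb R^p.
\end{equation}
The first $\lceil\gamma n_k/g\rceil$ blocks form fold I and the others form fold II. Let $\LI_k$ and $\LII_k$ be the sums of the block losses over these folds.

The motivation for \eqref{loss} is as follows. If the vectors $Y_0,\dots,Y_R$ were shuffled, $e^{-\ell(\vartheta)}$ would be the conditional probability that parameter $\vartheta$ assigns to the real one. The gradient of $\ell$ at the truth therefore has mean zero, whatever the error of the pilot. Quadratic summaries lack this property. For example, in an intercept-only model with all pilots equal to $\psi^*+\delta$, the pooled quadratic surrogate performs one Newton step. As $K\to\infty$ its error tends to $\delta^2b'''(\psi^*)/\{2b''(\psi^*)\}+o(\delta^2)$.

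\subsection{Computational Algorithm}

The inputs are a bound $\delta$ on the pilot errors, tuning parameters $\lambda$ and $\tau$, and integers $\bar q\ge q$, $\bar M\ge M$ and $1\le G_0\le\min_m|\G^{(m)}|$. The choice $\bar M=\lfloor K/G_0\rfloor$ is always valid. Set
\[
\Gamma=\bar q\log p+\min\Big\{\bar qK,\ \bar MK+\bar q\sqrt{\bar MK\log p}\Big\},\qquad
h=\min\Big\{\delta,\ \frac1\gamma\sqrt{\frac{\Gamma}{nG_0}}\Big\}.
\]
Write $\|U\|_{2,1}$ for the sum of the Euclidean norms of the rows of $U$, and $|Z|_1$ for the sum of the absolute entries of $Z$. Let $\mathcal C$ be the set of $U\in\mathbb R^{p\times K}$ with $\|U\|_{2,1}\le\sqrt{2\bar q}$ for which there exist $Z,Z'$ satisfying
\begin{equation}\label{sdp}
\begin{pmatrix}Z&U\\U^\top&Z'\end{pmatrix}\succeq0,\qquad \tr Z'\le1,\qquad\tr Z\le2\bar M,\qquad|Z|_1\le2\bar q\sqrt{2\bar M}.
\end{equation}
This set is convex, compact and symmetric. Let $\Pi$ be the map that keeps the $\bar q$ rows of largest norm, sets the others to zero, and then truncates the singular value decomposition at rank $\bar M$. Let $\widetilde\theta$ be the matrix of pilots.

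\begin{enumerate}[Step 1.]
\item (Denoising.) If $h=\delta$, set $\check\theta=\widetilde\theta$. Otherwise let $\theta^0=\Pi(\widetilde\theta)$ and $e_t=2^{2-t}\sqrt K\delta$. While $e_t>h\sqrt{G_0/2}$, obtain $\theta^{t+1}$ by applying $\Pi$ to a solution of
\[
\min_\theta\sum_k\LI_k(\theta^{(k)})\quad\text{subject to}\quad\theta\in\theta^t+e_t\mathcal C,\quad\max_k\|\theta^{(k)}-\widetilde\theta^{(k)}\|_2\le\delta.
\]
Let $\check\theta$ be the last iterate.

\item (Centers.) Call a column of $\check\theta$ \emph{dense} if at least $G_0/2$ columns, itself included, lie within distance $2h$ of it. Greedily choose a maximal family $\mu^{(1)},\dots,\mu^{(\widehat M)}$ of dense columns whose mutual distances exceed $6h$.

\item (Assignment.) Let $\widehat z_k$ minimize $\LII_k(\mu^{(m)})$ over those $m$ with $\|\mu^{(m)}-\widetilde\theta^{(k)}\|_2\le4\delta$. This defines the estimated clusters, with sample sizes $\widehat N_m=\sum_{k:\widehat z_k=m}n_k$.

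\item (Selection.) Let $\mathcal K$ be the set of matrices $\psi$ whose $m$th column is within $2\delta$ of the pilot of the first client in cluster $m$, for every $m$. Put $\|\psi_j\|_N^2=\sum_m\widehat N_m(\psi_j^{(m)})^2$ and $\A_0=\emptyset$. For $t=1,\dots,\lfloor\log_2\bar q\rfloor+1$, compute
\[
\psi^t\in\mathop{\rm arg\,min}_{\psi\in\mathcal K}\Big\{\sum_k\LII_k(\psi^{(\widehat z_k)})+\lambda\sum_{j\notin\A_{t-1}}\|\psi_j\|_N\Big\},\qquad
\A_t=\{j:\|\psi^t_j\|_N>\tau\lambda\}.
\]
Let $\widehat\A$ be the last of these sets.

\item (Refitting.) Let $\widehat\psi$ minimize $\sum_k\LII_k(\psi^{(\widehat z_k)})$ over the $\psi\in\mathcal K$ whose rows outside $\widehat\A$ vanish. Set $\widehat\theta^{(k)}=\widehat\psi^{(\widehat z_k)}$.
\end{enumerate}

Ties are broken by a fixed rule that does not depend on the numbering of the clusters. The output is arbitrary if a step is infeasible. Since $\Gamma\ge K$, under the conditions below the procedure solves $O(\log n)$ convex programs of polynomial size. We treat them as solved exactly.

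\section{Theoretical Properties}

\subsection{Notations and Definitions}

We write $a\ll a'$ for $a/a'\to0$, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and largest-entry norms. Let $z_k$ be the true label of client $k$ and $N_m=\sum_{k\in\G^{(m)}}n_k$. The symbols $N_{\min}$, $|\G_{\min}|$ and $|\G_{\max}|$ denote extreme values over the clusters. The Fisher information of one observation of client $k$ is
\[
I_k=\E\{b''(x^{(k)\top}\theta^{*(k)})\,x^{(k)}x^{(k)\top}\}.
\]
Signal strength and separation are measured by
\begin{gather*}
\beta_{\min}^2=\min_{j\in\A}\sum_mN_m(\psi_j^{*(m)})^2,\qquad d_2=\min_{m\ne m'}\|\psi^{*(m)}-\psi^{*(m')}\|_2,\\
\Delta_{km}^2=n_k(\psi^{*(m)}-\theta^{*(k)})^\top I_k(\psi^{*(m)}-\theta^{*(k)}),
\end{gather*}
with $d_2=\infty$ if $M=1$. The cluster-oracle estimators $\widehat\A^{or}$, $\widehat\psi^{or}$ and $\widehat\theta^{or}$ are obtained by running Steps 4 and 5 with the true partition.

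\subsection{Asymptotic Properties}

Limits are taken as $n\to\infty$ with $\max_kn_k=O(n)$. All other dimensions may vary with $n$. We use the following conditions.

\begin{enumerate}[(C1)]
\item The clients are independent, and the observations of each client are i.i.d.\ and follow \eqref{model}. The functions $b''$ and $|b'''|$ are bounded on $\mathbb R$ by a constant.
\item For all $k$, $\|x^{(k)}\|_{\psi_2}\le C_x$ and the smallest eigenvalue of $I_k$ is at least $C_{\min}>0$.
\item $P(\max_k\|\widetilde\theta^{(k)}-\theta^{*(k)}\|_2\le\delta)\to1$, where $\gamma n\delta^2\ge\bar q\log p+\log K$.
\item $p\to\infty$, $\gamma\to0$, $R\to\infty$ and $Rg\delta^2\to0$.
\item $\lambda^2\ge C_0(qM+\log p)$, $\tau\ge C_0$ and $\beta_{\min}>2\tau\lambda$, for a sufficiently large constant $C_0$.
\end{enumerate}

Condition (C1) covers logistic and binomial regression, and Gaussian regression with known variance. Condition (C2) permits an intercept and involves no incoherence assumption. Condition (C3) is the counterpart of the assumption on local estimators in \citet{chen}. The usual Lasso rate \citep{negahban}, taken uniformly over clients, is $\delta^2=C\bar q\log(pK)/(\gamma n)$. Condition (C5) is not needed for clustering.

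\begin{rem}\label{tuning}
Suppose the pilots have the Lasso rate and $L=\bar q\log(pK)\ll n$. Let the integer $\omega$ tend to infinity arbitrarily slowly, with $\omega^5L\le n$. Then $\gamma=1/\omega$, $R=\omega$ and $g=\lfloor n/(\omega^3L)\rfloor$ satisfy (C4). Each client sends $O(\omega^4L)$ vectors of length $p$, and each block of $g\ge R^2$ records is reported only through $R+1$ sums.
\end{rem}

\begin{thm}\label{thm1}
Under Conditions (C1)--(C5), $P(\widehat\A^{or}=\A)\to1$ and
\[
\|\widehat\psi^{or}-\psi^*\|_F=O_p\bigg(\sqrt{\sum_{m=1}^M\frac q{N_m}}\bigg).
\]
Moreover, for any sequence of clusters $m$ such that $q\log(N_m/g)\ll\sqrt{N_m/g}$,
\begin{equation}\label{eff}
\big\|\widehat\psi_\A^{or(m)}-\psi_\A^{*(m)}-\mathcal I_m^{-1}U_m\big\|_2=o_p\big(\sqrt{q/N_m}\big),
\end{equation}
where
\[
\mathcal I_m=\sum_{k\in\G^{(m)}}n_k(I_k)_{\A\A},\qquad
U_m=\sum_{k\in\G^{(m)}}\sum_{i=1}^{n_k}x^{(k)}_{i,\A}\{y_i^{(k)}-b'(x_i^{(k)\top}\psi^{*(m)})\}.
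\]
\end{thm}

The corresponding rate in Theorem 1 of \citet{chen} is
\[
r_{1N}=\sqrt{\frac{(K/|\G_{\min}|)q}{N_{\min}}}+\frac{|\G_{\max}|M^{1/2}q^{3/2}\log p}{N_{\min}}.
\]
Since $M\le K/|\G_{\min}|$, our rate never exceeds its first term, and the second term is absent. In \eqref{eff}, $\mathcal I_m^{-1}U_m$ is the efficient linear term for the pooled raw data with known clusters and support. The summaries thus lose nothing to first order. The extra condition for \eqref{eff} is automatic for bounded $q$.

The signal condition of \citet{chen} implies $\beta_{\min}^2\gg qM$. Condition (C5) adds only $\log p$, and every selection procedure needs this term. Indeed, if $M=1$ and $\psi^*$ is $\beta$ times a uniformly chosen coordinate vector, Fano's inequality bounds the probability of finding that coordinate by $(CN\beta^2+\log2)/\log p$.

\begin{thm}\label{thm2}
Suppose that Conditions (C1)--(C4) hold and $d_2\gg h$.
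\begin{enumerate}[(a)]
\item There is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which $\widehat M=M$, and the centers can be numbered so that, uniformly in $k$ and $m\ne z_k$,
\[
P(\{\widehat z_k=m\}\cap\mathcal E)\le\exp\{-(1-o(1))\Delta_{km}^2/8\}.
\]
\item If, for some fixed $\epsilon>0$,
\begin{equation}\label{suff}
\sum_{k=1}^K\sum_{m\ne z_k}\exp\{-\Delta_{km}^2/(8+\epsilon)\}\to0,
\end{equation}
then with probability tending to one the estimated partition is the true one and $\widehat\theta=\widehat\theta^{or}$. Under (C5), all conclusions of Theorem \ref{thm1} then hold for the output of the algorithm.
\end{enumerate}
\end{thm}

Suppose that $\bar q\asymp q$, $\bar M\asymp M$ and $G_0\asymp|\G_{\min}|$. With $\omega$ growing slowly enough in Remark \ref{tuning}, the condition $d_2\gg h$ amounts to
\[
nd_2^2\gg\min\{q\log(pK),\ \Gamma/|\G_{\min}|\}.
\]
Theorem 2 of \citet{chen} requires $d_2\gg|\G_{\max}|^{1/2}r_{1N}$, and hence $nd_2^2\gg qK/|\G_{\min}|$. That requirement implies the displayed one whenever $K\ge\log p$. For boundedly many balanced clusters and $K\ge\log p$, it suffices that
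\[
nd_2^2\gg1+q\sqrt{\log p/K}.
\]
This becomes weaker as clients are added, and eventually only \eqref{suff} matters.

\begin{cor}\label{cor1}
Suppose that Conditions (C1)--(C4) hold, $\bar M=O(1)$, $G_0\asymp K$, $K\ge\bar q^2\log p$ and $\gamma^{-2}\ll\log K$. If
\[
\min_k\min_{m\ne z_k}\Delta_{km}^2\ge(8+\epsilon)\log K
\]
for a fixed $\epsilon>0$, then the conclusions of Theorem \ref{thm2}(b) hold.
\end{cor}

To see this, note that $\Gamma=O(K)$, so $nh^2=O(\gamma^{-2})\ll\log K=O(nd_2^2)$. Also \eqref{suff} holds with $\epsilon/2$ in place of $\epsilon$.

A condition such as \eqref{suff} does not appear in \citet{chen}, because the existence of a good local minimizer does not mean that the data can identify it. The next theorem shows that the condition is needed by any estimator and that its constant is exact.

\begin{thm}\label{thm3}
Let $M=2$, $d_2\to0$ and $nd_2^2\to\infty$. Let the labels be independent and uniform on $\{1,2\}$, with covariate laws that do not depend on the labels, and let (C1) and (C2) hold under either label. Let $\Delta_k^2$ be the value of $\Delta_{k2}^2$ when $z_k=1$. If, for some fixed $\epsilon\in(0,8)$,
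\[
\sum_{k=1}^K\exp\{-\Delta_k^2/(8-\epsilon)\}\to\infty,
\]
then every procedure recovers the partition with probability tending to zero. This holds even if it is given all raw data, the covariate laws and $\psi^*$.
\end{thm}

Reversing the roles of the labels changes $\Delta_k^2$ by a factor $1+o(1)$. In particular, recovery is impossible if $K\to\infty$ and $\max_k\Delta_k^2\le(8-\epsilon)\log K$. The assumption $d_2\to0$ is automatic at this threshold when $\log K\ll n$. In the regime of Corollary \ref{cor1}, therefore, one round of summaries and convex optimization reach the same threshold as a classifier that knows the true coefficients.

\section{Conclusion}

We have shown that clustered generalized linear models can be fitted from one round of summaries with no aggregation error. For boundedly many balanced clusters and enough clients, the clusters can be recovered at the sharp threshold.

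Several questions remain. The exactness of \eqref{loss} relies on the model, so misspecified models and general losses are not covered. As with ICR, sharing only aggregates is not a formal privacy guarantee. We have not shown that $d_2\gg h$ is necessary outside the regime of Corollary \ref{cor1}. Low-degree calculations for Gaussian mixtures do suggest that, for large $p$, polynomial-time methods need a term of order $q/\sqrt K$ up to logarithms \citep{loffler,even}. The term $qM$ in (C5) may be improvable. Finally, this study is theoretical, and we have not examined data-driven choices of the inputs or finite-sample performance.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2012)]{agarwal} Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{NeurIPS}.
\bibitem[Armacki et al.(2022)]{armacki} Armacki, A., Bajovi\'c, D., Jakoveti\'c, D. and Kar, S. (2022). A one-shot framework for distributed clustered learning in heterogeneous environments. arXiv:2209.10866.
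\bibitem[Battey et al.(2018)]{battey} Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. \emph{Ann. Statist.} 46.
\bibitem[Cai et al.(2022)]{cai} Cai, T., Liu, M. and Xia, Y. (2022). Individual data protected integrative regression analysis of high-dimensional heterogeneous data. \emph{J. Amer. Statist. Assoc.} 117.
\bibitem[Chen and Mukherjee(2026)]{chenm} Chen, H. and Mukherjee, D. (2026). Adaptive estimation and inference in semi-parametric heterogeneous clustered multitask learning via Neyman orthogonality. arXiv:2605.01907.
\bibitem[Chen et al.(2024)]{chen} Chen, Y., Zhang, Q., Ma, S. and Fang, K. (2024). Heterogeneity-aware clustered distributed learning for multi-source data analysis. \emph{J. Mach. Learn. Res.} 25(211). Results are quoted from the November 2022 version, arXiv:2211.02781.
\bibitem[d'Aspremont et al.(2007)]{dasp} d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.} 49.
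\bibitem[Duan and Wang(2023)]{duan} Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. \emph{Ann. Statist.} 51.
\bibitem[Even et al.(2025)]{even} Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
\bibitem[Fithian and Hastie(2014)]{fithian} Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann. Statist.} 42.
\bibitem[Ghosh et al.(2020)]{ghosh} Ghosh, A., Chung, J., Yin, D. and Ramchandran, K. (2020). An efficient framework for clustered federated learning. \emph{NeurIPS}.
\bibitem[Lee et al.(2017)]{lee} Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. \emph{J. Mach. Learn. Res.} 18.
\bibitem[L\"offler et al.(2022)]{loffler} L\"offler, M., Wein, A. S. and Bandeira, A. S. (2022). Computationally efficient sparse clustering. \emph{Inf. Inference} 11.
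\bibitem[Lu and Zhou(2016)]{lu} Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
\bibitem[Ma and Collins(2018)]{ma} Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. \emph{EMNLP}.
\bibitem[McFadden(1978)]{mcfadden} McFadden, D. (1978). Modelling the choice of residential location. In \emph{Spatial Interaction Theory and Planning Models}. North-Holland.
\bibitem[Montagnani et al.(2026)]{mont} Montagnani, L., Coolen, A. C. C. and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.
\bibitem[Ndaoud(2022)]{ndaoud} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50.
\bibitem[Negahban et al.(2012)]{negahban} Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statist. Sci.} 27.
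\bibitem[Saha-Chaudhuri(2016)]{saha} Saha-Chaudhuri, P. (2016). Covariate microaggregation for logistic regression: an application for analysis of confidential data. arXiv:1603.05341.
\bibitem[Wainwright(2019)]{wain} Wainwright, M. J. (2019). \emph{High-Dimensional Statistics}. Cambridge University Press.
\bibitem[Weinberg and Umbach(1999)]{weinberg} Weinberg, C. R. and Umbach, D. M. (1999). Using pooled exposure assessment to improve efficiency in case-control studies. \emph{Biometrics} 55.
\bibitem[Yang et al.(2025)]{yang} Yang, C., Zhu, Z. and Lian, H. (2025). Robust clustered federated learning for heterogeneous high-dimensional data. arXiv:2510.10576.
\bibitem[Zhang(2026)]{zhangj} Zhang, J. (2026). Enhancing federated learning methods with third-order optimization. arXiv:2611.39291.
\bibitem[Zhang(2013)]{zhangt} Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19.
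\end{thebibliography}

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We give four lemmas and then prove Theorems 1--3. Unless stated otherwise, we condition on pilot samples that satisfy the bound in (C3). The blocks are then independent, and all estimates are uniform over such pilots. The constants $c,C$ depend only on those in (C1) and (C2) and on the bound for $\max_kn_k/n$. By (C3) and (C4), for large $n$,
\begin{equation}\label{scale}
\bar q\log p+\log K\ll\gamma n/g,\qquad R\le n/g,\qquad\sqrt g\,\delta\log^3R\to0.
\end{equation}
Fold I thus has order $\gamma n$ records per client, and fold II has $(1-o(1))n_k$.

We use the inequalities of Bernstein and McDiarmid, symmetrization and contraction \citep{wain}. We also use the following standard consequence of Bernstein's inequality and a net argument. If $X$ has $n'$ independent rows in $\mathbb R^d$ with bounded sub-Gaussian norms, then
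\begin{equation}\label{op}
P\{\|X\|_2^2>C(n'+d+t)\}\le2e^{-t},\qquad t>0.
\end{equation}

For one block of client $k$, define
\[
\zeta=\theta^{*(k)}-\widetilde\theta^{(k)},\quad
\xi_r=X^\top\{Y_r-b'(X\theta^{*(k)})\},\quad
\pi_r=\frac{e^{\zeta^\top\xi_r}}{\sum_{r'}e^{\zeta^\top\xi_{r'}}},\quad
\bar\xi=\sum_r\pi_r\xi_r.
\]
Since $S_r-S_0=\xi_r-\xi_0$,
\begin{equation}\label{cgf}
\ell(\theta^{*(k)}+v)-\ell(\theta^{*(k)})=\log\sum_r\pi_re^{v^\top(\xi_r-\xi_0)}.
\end{equation}
At the truth the gradient of $\ell$ is $-s$ and its Hessian is $H$, where
\[
s=\xi_0-\bar\xi,\qquad H=\sum_r\pi_r(\xi_r-\bar\xi)(\xi_r-\bar\xi)^\top.
\]
Put $T(v)=\max_{r,r'}|v^\top(\xi_r-\xi_{r'})|$. The first three derivatives of $t\mapsto\ell(\theta^{*(k)}+tv)$ are the mean, variance and third central moment of $v^\top(\xi_r-\xi_0)$ under a distribution on $r$. Hence
\begin{equation}\label{der}
\Big|\frac{d^i}{dt^i}\ell(\theta^{*(k)}+tv)\Big|\le T(v)^i,\qquad i=1,2,3.
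\end{equation}

\begin{lem}\label{exch}
Let $F=F(X,Y_0,\dots,Y_R)$ be nonnegative or integrable, and let $F^{(r)}$ be its value after $Y_0$ and $Y_r$ are interchanged. Then $\E(F\mid X)=\E(\sum_r\pi_rF^{(r)}\mid X)$.
\end{lem}

\begin{proof}
Fix $X$, and let $Q$ be the law under which all of $Y_0,\dots,Y_R$ are drawn independently with parameter $\widetilde\theta^{(k)}$. By \eqref{model}, the true law has density $w_0$ with respect to $Q$, where $w_r=c(X)e^{\zeta^\top\xi_r}$. The quantity $w_0\pi_r=w_0w_r/\sum_{r'}w_{r'}$ and the law $Q$ are both invariant under the interchange. Therefore $\E_Q(w_0\pi_rF^{(r)})=\E_Q(w_0\pi_rF)$. Sum over $r$.
\end{proof}

\begin{lem}\label{block}
For every fixed $v\in\mathbb R^p$ the following hold.
\begin{enumerate}[(a)]
\item $\E(s\mid X)=0$ and $\E(e^{v^\top s}\mid X)\le\exp(C\|Xv\|_2^2)$.
\item The variables $v^\top\xi_r$ and $v^\top s$ have $\psi_1$-norms at most $C\sqrt g\|v\|_2$, and $\|T(v)\|_{\psi_1}\le C\sqrt g\|v\|_2\log R$.
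\item $J:=\E ss^\top=\E H=gI_k-\E\bar\xi\bar\xi^\top$, and $\|\E\bar\xi\bar\xi^\top\|_2\le Cg(R^{-1}+\sqrt g\delta)=o(g)$.
\end{enumerate}
\end{lem}

\begin{proof}
The vector $\bar\xi$ is invariant under interchanges. Lemma \ref{exch} gives $\E(\bar\xi\mid X)=\E(\xi_0\mid X)=0$. Together with Jensen's inequality it also gives
\begin{equation}\label{jensen}
\E\{f(\bar\xi)\mid X\}\le\E\{f(\xi_0)\mid X\}\quad\text{for convex }f\ge0.
\end{equation}
As $b''$ is bounded, $\E(e^{v^\top\xi_0}\mid X)\le\exp(C\|Xv\|_2^2)$. The Cauchy--Schwarz inequality and \eqref{jensen} now prove (a).

Each $v^\top\xi_r$ is a sum of $g$ independent terms $v^\top x_i\{y_{ir}-b'(x_i^\top\theta^{*(k)})\}$. The second factor is a centered sub-Gaussian variable plus, for $r\ge1$, a shift bounded by $C|x_i^\top\zeta|$. Each term thus has $\psi_1$-norm at most $C\|v\|_2$ and mean at most $C\delta\|v\|_2$ in absolute value. Bernstein's inequality and $g\delta\le\sqrt g$ give the bound for $\xi_r$. The bound for $s$ follows from \eqref{jensen}, and that for $T$ from a union bound. This proves (b).

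The identities in (c) follow from Lemma \ref{exch} with $F=ss^\top$ and $F=\xi_0\xi_0^\top$. For the inequality, let $\|v\|_2=1$, $a_r=v^\top\xi_r$, $\bar a=v^\top\bar\xi$ and $u=1/(R+1)$. Given $X$, $a_0$ is centered and independent of the other $a_r$. Lemma \ref{exch} with $F=a_0\bar a$ therefore yields
\[
\E\bar a^2=\E a_0\bar a=u\E a_0^2+\E\sum_r(\pi_r-u)a_0a_r.
\]
The first term is at most $Cg/R$. By Cauchy--Schwarz, the square of the second is at most
\[
\E\sum_r(\sqrt{\pi_r}-\sqrt u)^2\cdot\E\sum_r(\pi_r+u)(a_0^4+a_r^4).
\]
The last factor is at most $Cg^2$, by Lemma \ref{exch} and (b). For the first factor,
\[
\sum_r(\sqrt{\pi_r}-\sqrt u)^2\le\sum_r(\pi_r-u)\log(\pi_r/u)=\sum_r(\pi_r-u)\zeta^\top\xi_r,
\]
and the right side has expectation $-uR\,\E\zeta^\top\xi_1\le Cg\delta^2$. This proves (c).
\end{proof}

For either fold, write
\[
D_k(v)=\mathcal L_k(\theta^{*(k)}+v)-\mathcal L_k(\theta^{*(k)})-\nabla\mathcal L_k(\theta^{*(k)})^\top v\ \ge0.
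\]

\begin{lem}\label{rsc}
There are a constant $\kappa>0$ and a sequence $\varepsilon_n=o(1/\bar q)$ such that, with probability tending to one, for all $k$ and all $\|v\|_2\le3\delta$,
\[
D_k^{\rm I}(v)\ge\kappa\gamma n(\|v\|_2^2-\varepsilon_n\|v\|_1^2),\qquad
D_k^{\rm II}(v)\ge\kappa n_k(\|v\|_2^2-\varepsilon_n\|v\|_1^2).
\]
\end{lem}

\begin{proof}
Fix a fold with $B$ blocks, so that $B\ge\gamma n/g$. We have $e^a\ge1+a+e^{-1}\min(a^2,1)$ for all $a$, and $\log(1+a)\ge a/2$ on $[0,1]$. By \eqref{cgf}, one block contributes to $D_k(v)$ the amount
\[
\log\sum_r\pi_re^{v^\top(\xi_r-\bar\xi)}\ge\frac1{2e}\sum_r\pi_r\min[\{v^\top(\xi_r-\bar\xi)\}^2,1].
\]
For a constant $t_0$, let $\phi(a)=\min(a^2,t_0^2)$. For block $l$ and a unit vector $w$, let
\[
\chi_l(w)=\sum_r\pi_r\phi\{w^\top(\xi_r-\bar\xi)/\sqrt g\}\in[0,t_0^2].
\]
Eventually $9g\delta^2t_0^2\le1$, and then
\begin{equation}\label{trunc}
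D_k(v)\ge\frac{g\|v\|_2^2}{2e}\sum_{l=1}^B\chi_l(v/\|v\|_2),\qquad0<\|v\|_2\le3\delta.
\end{equation}
By Lemmas \ref{exch} and \ref{block},
\[
\E\chi_l(w)=\E\phi(w^\top s/\sqrt g)\ge w^\top Jw/g-\E(w^\top s)^4/(g^2t_0^2)\ge c_1:=C_{\min}/2,
\]
once $t_0$ is fixed large enough.

Let $\rho=c_2\sqrt{B/\log p}$, and let $\Omega$ be the supremum of $B^{-1}\sum_l\{\E\chi_l(w)-\chi_l(w)\}$ over unit vectors with $\|w\|_1\le\rho$. In each block draw an auxiliary index $r$ from $\pi$ and put $u_l=(\xi_r-\bar\xi)/\sqrt g$. Then $\chi_l(w)$ is the conditional mean of $\phi(w^\top u_l)$, and $u_l$ has the law of $s/\sqrt g$ by Lemma \ref{exch}. Jensen's inequality, symmetrization with signs $\sigma_l$, and contraction give
\[
\E\Omega\le Ct_0\rho\,\E\Big\|B^{-1}\sum_l\sigma_lu_l\Big\|_\infty\le Ct_0\rho\sqrt{\log p/B}\le c_1/4
\]
for a small constant $c_2$. The middle step uses Lemma \ref{block}(b) and $\log p\le B$. McDiarmid's inequality gives $P(\Omega>c_1/2)\le e^{-cB}$. By \eqref{scale}, these probabilities sum to $o(1)$ over the $2K$ folds.

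If $\Omega\le c_1/2$, then \eqref{trunc} gives $D_k(v)\ge cgB\|v\|_2^2$ whenever $\|v\|_1\le\rho\|v\|_2$. Let $\varepsilon_n$ be the largest value of $\rho^{-2}$ over the folds, which is $o(1/\bar q)$ by \eqref{scale}. For all remaining $v$ the asserted lower bounds are negative, so they hold trivially.
\end{proof}

When summing these bounds over the columns of a matrix $V$, we use Minkowski's inequality in the form $\sum_k\|V^{(k)}\|_1^2\le\|V\|_{2,1}^2$.

\begin{lem}\label{noise}
Let $\Xi\in\mathbb R^{p\times K}$ have columns $\nabla\LI_k(\theta^{*(k)})$, and let $\Xi'\in\mathbb R^{p\times M}$ have columns $N_m^{-1/2}\sum_{k\in\G^{(m)}}\nabla\LII_k(\psi^{*(m)})$. With probability tending to one,
\[
\sup_{U\in\mathcal C}|\langle\Xi,U\rangle|\le C\sqrt{\gamma n\Gamma},\qquad
\|\Xi'_\A\|_F^2+\max_j\|\Xi'_j\|_2^2\le C(qM+\log p),
\]
where subscripts select rows.
\end{lem}

\begin{proof}
Let $X_k$ be the design of fold I of client $k$. Put $\Sigma=\sum_kX_k^\top X_k$ and $a=\sqrt{K\log p}+\log p$. Then $\|\E\Sigma\|_2\le C\gamma nK$. By \eqref{scale}, \eqref{op} and Bernstein's inequality, with probability tending to one every column of every $X_k$ has squared norm at most $C\gamma n$, and $\|\Sigma-\E\Sigma\|_{\max}\le C\gamma na$.

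Condition on such designs. By Lemma \ref{block}(a), the columns of $\Xi$ are independent and centered, their entries have $\psi_2$-norms at most $C\sqrt{\gamma n}$, and the conditional mean of $\Xi\Xi^\top$ is at most $C\Sigma$ in the semidefinite order. By Bernstein's inequality, $\Xi\Xi^\top$ is within $C\gamma na$ of that mean in $\|\cdot\|_{\max}$, with probability $1-O(1/p)$. Hence, for all $Z\succeq0$,
\begin{equation}\label{gram}
\langle\Xi\Xi^\top,Z\rangle\le C\gamma n(K\tr Z+a|Z|_1).
\end{equation}
Taking $Z$ with a single nonzero diagonal entry bounds the rows of $\Xi$. So for $U\in\mathcal C$,
\[
\langle\Xi,U\rangle^2\le2\bar q\max_j\|\Xi_j\|_2^2\le C\gamma n\bar q(K+\log p).
\]
Next, factor the matrix in \eqref{sdp} so that $Z=P_1P_1^\top$, $Z'=P_2P_2^\top$ and $U=P_1P_2^\top$. By \eqref{gram},
\[
\langle\Xi,U\rangle^2\le\|\Xi^\top P_1\|_F^2\|P_2\|_F^2\le\langle\Xi\Xi^\top,Z\rangle\le C\gamma n\big(\bar MK+\bar q\sqrt{\bar M}\,a\big).
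\]
If $K\le\log p$, the first of these two bounds is at most $C\gamma n\Gamma$. If $K>\log p$, the smaller of them is at most $C\gamma n\Gamma$.

For $\Xi'$, let $\mathcal S$ be either $\A$ or a singleton. By \eqref{op}, with probability tending to one, the columns $\mathcal S$ of every fold II design have squared spectral norm at most $Cn$, simultaneously for all these $\mathcal S$. Given such designs, Lemma \ref{block}(a) shows that $\Xi'_{\mathcal S}$, viewed as a vector of length $|\mathcal S|M$, has bounded sub-Gaussian norm. Apply \eqref{op} with $n'=1$ and $t=2\log p$, and take a union bound.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem \ref{thm1}}

We work on the events of Lemmas \ref{rsc} and \ref{noise}. We have $\psi^*\in\mathcal K$, and each column of any $\psi\in\mathcal K$ is within $3\delta$ of the corresponding true column.

\emph{Selection.} By (C5), $\|\Xi'_\A\|_F\le\lambda$ and $\max_j\|\Xi'_j\|_2\le\lambda/2$. Let $\nu_t=|\A_t\triangle\A|$, so that $\nu_0=q$, and suppose that $\nu_{t-1}\le q$. Let $V$ have columns $\sqrt{N_m}(\psi^{t,(m)}-\psi^{*(m)})$. Put $\mathcal S=\A\cup\A_{t-1}$ and $D=\sum_kD_k^{\rm II}(\psi^{t,(z_k)}-\theta^{*(k)})$. Comparing the objective of Step 4 at $\psi^t$ and at $\psi^*$ gives
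\begin{align*}
0\le D&\le-\langle\Xi',V\rangle+\lambda\sum_{j\in\A\setminus\A_{t-1}}\|V_j\|_2-\lambda\sum_{j\notin\mathcal S}\|V_j\|_2\\
&\le\lambda(1+\sqrt{\nu_{t-1}})\|V\|_F-\frac\lambda2\sum_{j\notin\mathcal S}\|V_j\|_2.
\end{align*}
Since $|\mathcal S|\le2q$, it follows that $\|V\|_{2,1}\le6\sqrt q\|V\|_F$. Lemma \ref{rsc} then gives $D\ge\kappa\|V\|_F^2/2$ for large $n$. Hence $\|V\|_F^2\le8\lambda^2(1+\nu_{t-1})/\kappa^2$.

Because $\beta_{\min}>2\tau\lambda$, every $j\in\A_t\triangle\A$ has $\|V_j\|_2>\tau\lambda$. With $\tau\ge6/\kappa$ we obtain $\nu_t\le(1+\nu_{t-1})/4$. These are integers, so $\nu_t\le\nu_{t-1}/2$. The induction continues, and $\nu_t=0$ at the last stage.

\emph{Estimation.} The refitting problem separates over the clusters, and $v_m=\widehat\psi^{or(m)}-\psi^{*(m)}$ is supported on $\A$. Optimality and Lemma \ref{rsc} give
\[
\tfrac\kappa2N_m\|v_m\|_2^2\le\sqrt{N_m}\,\|\Xi_\A'^{(m)}\|_2\|v_m\|_2.
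\]
By Lemma \ref{block}, $\E\|\Xi_\A'^{(m)}\|_2^2\le Cq$. Markov's inequality yields both $\|v_m\|_2^2=O_p(q/N_m)$ and $\sum_m\|v_m\|_2^2=O_p(\sum_mq/N_m)$.

\emph{Efficiency.} Restrict all vectors and matrices to $\A$. Let $l$ run over the fold II blocks of cluster $m$, of which there are at most $B_m=N_m/g$. By Jensen's inequality and Lemma \ref{exch},
\[
\E\|H_l\|_F^2\le\E\sum_r\pi_r\|\xi_r\|_2^4=\E\|\xi_0\|_2^4\le Cq^2g^2.
\]
Thus $\E\|\sum_l(H_l-\E H_l)\|_F^2\le CN_m^2q^2/B_m=o(N_m^2)$. With Lemma \ref{block}(c), this gives $\|\sum_lH_l-\mathcal I_m\|_2=o_p(N_m)$.

Since $q,R\le B_m$, Lemma \ref{block}(b) and a union bound over the coordinates of all the $\xi_r$ give
\[
T_*:=\max_lT_l(v_m)=O_p\big(\sqrt{q/N_m}\cdot\sqrt{qg}\log B_m\big)=o_p(1).
\]
Along the segment from $\psi^{*(m)}$ to $\widehat\psi^{or(m)}$, each weight $\pi_r$ changes by a factor in $[e^{-T_*},e^{T_*}]$. A variance is the minimum over $a$ of the mean squared deviation from $a$. So each block Hessian on the segment lies between $e^{-T_*}H_l$ and $e^{T_*}H_l$.

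Also $q/N_m=o(\delta^2)$, so the ball constraint is inactive with probability tending to one. The first-order condition then reads $\sum_ls_l=(\mathcal I_m+E)v_m$, where $\|E\|_2=o_p(N_m)$. Finally, $U_m-\sum_ls_l$ consists of $\sum_l\bar\xi_l$ and the raw scores of the $o(N_m)$ records outside fold II. The first part has second moment $o(qN_m)$ by Lemma \ref{block}(c). The second has unconditional second moment $o(qN_m)$. The smallest eigenvalue of $\mathcal I_m$ is at least $C_{\min}N_m$, and \eqref{eff} follows.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm2}}

Let $\mathcal E$ be the event on which the pilot bound and the fold I statements of Lemmas \ref{rsc} and \ref{noise} hold. It does not involve fold II.

\emph{Denoising.} Call client $k$ \emph{bad} if $\|\check\theta^{(k)}-\theta^{*(k)}\|_2>h$, and \emph{good} otherwise. We show that on $\mathcal E$ fewer than $G_0/2$ clients are bad. If $h=\delta$, none is. If $h<\delta$, it suffices by the stopping rule to prove that $\|\theta^t-\theta^*\|_F\le e_t$ for every iterate.

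Each of the two operations in $\Pi$ is a nearest-point map onto a set containing $\theta^*$, so it at most doubles the distance to $\theta^*$. Therefore
\begin{equation}\label{proj}
\|\Pi(\theta)-\theta^*\|_F\le4\|\theta-\theta^*\|_F,
\end{equation}
which settles $t=0$.

Assume the claim at $t$, and let $U=(\theta^*-\theta^t)/e_t$. This matrix has $\|U\|_F\le1$, rank at most $2\bar M$, and at most $2\bar q$ nonzero rows. Let $Z$ be the projector onto its column space and $Z'=U^\top U$. Then $|Z|_1\le2\bar q\|Z\|_F\le2\bar q\sqrt{2\bar M}$, and the other constraints defining $\mathcal C$ are immediate. Hence $\theta^*$ is feasible in Step 1.

Let $V$ be the solution of that program minus $\theta^*$. Then $V\in2e_t\mathcal C$, and its columns have norms at most $2\delta$. By optimality and Lemmas \ref{rsc} and \ref{noise},
\[
\kappa\gamma n(\|V\|_F^2-8\bar q\varepsilon_ne_t^2)\le-\langle\Xi,V\rangle\le Ce_t\sqrt{\gamma n\Gamma}.
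\]
The iteration is performed only if $e_t^2>h^2G_0/2=\Gamma/(2\gamma^2n)$. Thus, for large $n$,
\[
\|V\|_F^2\le(8\bar q\varepsilon_n+C\sqrt\gamma)e_t^2\le e_t^2/64.
\]
By \eqref{proj}, $\|\theta^{t+1}-\theta^*\|_F\le e_t/2=e_{t+1}$.

\emph{Centers.} A dense column is within $2h$ of the column of some good client, and so within $3h$ of a true center. Every cluster has more than $G_0/2$ good clients, and their columns are all dense. Two dense columns near the same true center are at most $6h$ apart. Since $d_2>12h$ eventually, two near different centers are more than $6h$ apart. Step 2 therefore selects exactly one column for each cluster. So $\widehat M=M$ and, after renumbering, $\|\mu^{(m)}-\psi^{*(m)}\|_2\le3h$.

\emph{Assignment.} Condition also on fold I, and fix $k$ and $m\ne z_k$. The center $\mu^{(z_k)}$ is eligible in Step 3 because $3h+\delta\le4\delta$. If $\mu^{(m)}$ is not eligible, there is nothing to prove. Otherwise put $v=\mu^{(m)}-\theta^{*(k)}$ and $w=\mu^{(z_k)}-\theta^{*(k)}$. Uniformly in $k$ and $m$,
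\[
\|v\|_2\le5\delta,\qquad\|w\|_2=o(\|v\|_2),\qquad n_kv^\top I_kv=(1+o(1))\Delta_{km}^2.
\]
For one block of fold II, let $W=\ell(\mu^{(m)})-\ell(\mu^{(z_k)})$ and $T=T(v)+T(w)$. By \eqref{der}, $|W|\le T$ and
\[
W=-s^\top(v-w)+\tfrac12(v^\top Hv-w^\top Hw)+O(T^3),\qquad W^2=\{s^\top(v-w)\}^2+O(T^3).
\]
By Lemma \ref{block}(b) and \eqref{scale},
\[
\E(T^3e^T)\le C(\sqrt g\|v\|_2\log R)^3=o(g\|v\|_2^2).
\]
Now use $e^{-W/2}\le1-W/2+W^2/8+T^3e^T$ and parts (a) and (c) of Lemma \ref{block}:
\begin{align*}
\E e^{-W/2}&\le1-\tfrac14(v^\top Jv-w^\top Jw)+\tfrac18(v-w)^\top J(v-w)+o(g\|v\|_2^2)\\
&=1-(1-o(1))\,g\,v^\top I_kv/8.
\end{align*}
If $\widehat z_k=m$, the sum of $W$ over the $(1-o(1))n_k/g$ independent blocks of fold II is nonpositive. Markov's inequality bounds the probability of this by $\exp\{-(1-o(1))\Delta_{km}^2/8\}$, which proves (a).

Under \eqref{suff}, a union bound shows that all labels are correct with probability tending to one. On that event Steps 4 and 5 compute the cluster-oracle estimator. This is an identity between two statistics, so the reuse of fold II requires no independence. Part (b) follows.\hfill$\square$

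\medskip\noindent\textbf{Proof of Theorem \ref{thm3}}

Fix $k$, and let $f_1,f_2$ be the joint densities of one observation under the two labels. Put $t=x^\top(\psi^{*(1)}-\psi^{*(2)})$ and $\bar\eta=x^\top(\psi^{*(1)}+\psi^{*(2)})/2$. The affinity $\rho=\int\sqrt{f_1f_2}$ equals $\E a(x)$, where $a\le1$ and
\[
\log a(x)=b(\bar\eta)-\tfrac12\{b(\bar\eta+t/2)+b(\bar\eta-t/2)\}=-\tfrac18b''(x^\top\psi^{*(1)})t^2+O(|t|^3).
\]
By Jensen's inequality, $n_k\log\rho\ge-\Delta_k^2/8-Cnd_2^3$. In particular $\rho\to1$.

Let $Q$ have density $\sqrt{f_1f_2}/\rho$. Under $Q$, the law of $x$ has density at most $2$ relative to its original law, and $y$ follows \eqref{model} with natural parameter $\bar\eta$. Moreover,
\[
\log(f_1/f_2)=t\{y-b'(\bar\eta)\}+O(|t|^3).
\]
The log-likelihood ratio $L_k$ of $n_k$ independent draws from $Q$ therefore satisfies
\[
\E_Q|L_k|\le C(\sqrt nd_2+nd_2^3)=o(\Delta_k^2),
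\]
since $\Delta_k^2\asymp nd_2^2\to\infty$ and $d_2\to0$. The Bayes error for the label of client $k$ is
\[
\alpha_k=\tfrac12\int\min(f_1^{\otimes n_k},f_2^{\otimes n_k})=\tfrac12\rho^{n_k}\E_Qe^{-|L_k|/2}\ge\tfrac12\exp\{-(1+o(1))\Delta_k^2/8\},
\]
again by Jensen's inequality, and uniformly in $k$. Hence $\sum_k\alpha_k\to\infty$.

The labels are independent given the data. No procedure can therefore find all of them with probability above $\prod_k(1-\alpha_k)$, which tends to zero. A partition determines the labels up to one interchange, so the probability of recovering the partition is at most twice this product.\hfill$\square$

\end{document}
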